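\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Existence and Uniqueness\\ for a System of PDEs Arising in Optimal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of El Asri and Fakhouri on the system of variational inequalities attached to Markovian optimal switching in finite horizon with signed costs. The diffusion has Lipschitz coefficients, the profits and costs are continuous with polynomial growth, and every loop of switches has positive cost. We show that there is at most one continuous viscosity solution of polynomial growth. It exists if and only if the costs are non-negative at the terminal time and the expected net gain from switching has a polynomial bound, uniformly over strategies. It is then the value function. The bound is implied by the assumption of El Asri and Fakhouri on the number of negative costs. Starting from the classical problem with one obstacle, we derive existence, continuity and uniqueness from a single convexity inequality for the approximating scheme.
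\end{abstract}

\noindent\textbf{Keywords.} Optimal switching, Signed switching costs, Optimal stopping, Viscosity solutions, Variational inequalities

\section{Introduction}

This paper is about switching among $m$ modes over a finite horizon when a switch may be rewarded as well as charged. A power plant is the usual example. In mode $i$ it earns $\psi_i(t,X_t)$ per unit of time, where $X$ is a diffusion describing the market. Passing to mode $j$ costs $g_{ij}(t,X_t)$, and a subsidy can make this number negative. The best expected profits $v_1,\dots,v_m$ should solve
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\min\Big\{v_i-\max\limits_{j\ne i}(v_j-g_{ij}),\ -\partial_tv_i-\mathcal{A}v_i-\psi_i\Big\}=0\quad\text{in }(0,T)\times\R^k,\\[4pt]
v_i(T,\cdot)=0,\qquad i=1,\dots,m,
\end{array}\right.
\end{equation}
where $\mathcal A$ is the generator of $X$.

For costs bounded away from zero, Djehiche, Hamad\`ene and Popier \cite{DHP} solved the control problem with Snell envelopes, and El Asri and Hamad\`ene \cite{EH} treated \eqref{sys}. Hamad\`ene and Morlais \cite{HM} allowed non-negative costs with no free loop, using a comparison principle for the system. In that setting Hamad\`ene, Mnif and Neffati \cite{HMN} deduced uniqueness from the theory of systems of reflected backward equations.

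Signed costs were considered by El Asri and Fakhouri \cite{EF}, under a bound on the number of negative costs. Their main result (Theorems 4.2 and 5.1 there) says that the value function is the only continuous viscosity solution of \eqref{sys} with polynomial growth. Their proof takes a monotone limit of Snell envelopes, excludes jumps of the limit, studies continuity in $(t,x)$, and finally doubles the variables in the system. Lundstr\"om, Nystr\"om and Olofsson \cite{LNO} combine a comparison principle with Perron's method, and construct the required barriers for smooth costs satisfying a triangle inequality. Martyr \cite{M} treats the non-Markovian problem under a martingale hypothesis on the costs.

Our contribution is to replace these steps by one induction, Proposition \ref{key}. Let $\Phi$ be the map that freezes the obstacles in \eqref{sys} and solves the resulting $m$ stopping problems. Under assumptions (H1)--(H3) below, any two polynomially bounded orbits of $\Phi$ approach each other locally uniformly. Comparing an orbit with its own shifts gives a continuous solution. Comparing two constant orbits gives uniqueness. The bound on the orbits is supplied by a condition (H4$'$) which follows from the assumption of \cite{EF} and turns out to be necessary.

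Apart from basic stochastic calculus, the only result we import is the theorem of El Karoui et al.\ \cite{EK} on a single equation with a given obstacle. The proof in \cite{EF} starts from the same theorem. We use no result about systems. We work with a diffusion throughout, and do not reprove the non-Markovian statements through which \cite{EF} passes.

The convexity argument goes back to Hanouzet and Joly \cite{HJ}, who used it for quasi-variational inequalities of impulse control. The closest version to ours is that of Reisinger and Zhang \cite[Lemma 3.3]{RZ}. They obtain a rate of convergence for finite-dimensional switching systems with positive costs, using a global strict supersolution that comes from the existence theory for the system. Here a strict supersolution is written down directly, on a compact set only, and the rest of the space is absorbed by a polynomial weight. The construction uses the classical shortest-path potentials of network optimization; see \cite{BCR} for the related link between loop costs and the interior of the switching domain. The weight is a standard device, found also in \cite[Lemma 5.1]{EF}.

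Section 2 fixes the setting and the assumptions. Section 3 contains the Verification Theorem and the estimate on the scheme. Existence is deduced in Section 4 and uniqueness in Section 5.

\section{Formulation of the problem and assumptions}

\subsection{Setting of the problem}

Let $T>0$, $m\ge2$ and $\I=\{1,\dots,m\}$. Let $B$ be a $d$-dimensional Brownian motion with completed filtration $(\F_s)$. For a stopping time $\theta\le T$, write $\T_\theta$ for the set of stopping times with values in $[\theta,T]$. Given $(t,x)\in[0,T]\times\R^k$, the process $X=X^{tx}$ solves
\[
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dB_s\quad(t\le s\le T),\qquad X_t=x .
\]
We put $\mathcal A=\frac12\mathrm{Tr}(\sigma\sigma^*D_x^2)+\langle b,D_x\rangle$ and $L=\partial_t+\mathcal A$.

A \emph{strategy} $\alpha=(\tau_n,\xi_n)_{n\ge0}\in\D_{t,i}$ consists of stopping times $t=\tau_0\le\tau_1\le\dots\le T$ with $\tau_n\to T$ a.s., and $\F_{\tau_n}$-measurable modes $\xi_n\in\I$ with $\xi_0=i$ and $\xi_n\ne\xi_{n-1}$. The cost and the net gain up to the $n$-th switch are
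\[
\Gamma_n(\alpha)=\sum_{l=1}^n g_{\xi_{l-1}\xi_l}(\tau_l,X_{\tau_l})\one_{[\tau_l<T]},\qquad
G_n(\alpha)=\sum_{l=1}^n\int_{\tau_{l-1}}^{\tau_l}\psi_{\xi_{l-1}}(s,X_s)\,ds-\Gamma_n(\alpha).
\]
The payoff is $J(\alpha)=\limsup_nE[G_n(\alpha)]$. When the sum of the negative costs is integrable, as it is under (H4) below, monotone and dominated convergence show that $J(\alpha)$ is the usual expected total profit $E[\lim_nG_n(\alpha)]$.

Let $\C$ be the space of continuous functions $f$ on $[0,T]\times\R^k$ of polynomial growth, that is, $|f(t,x)|\le C(1+|x|^\gamma)$ for some $C,\gamma$. Set
\[
\C_0=\{u\in\C^m:\ u(T,\cdot)=0\},\qquad M_iu=\max_{j\ne i}(u_j-g_{ij}).
\]
Inequalities between vectors are meant componentwise.

\begin{defn}\label{visc}
Let $h\in\C$ and $i\in\I$. A function $w\in\C$ with $w(T,\cdot)=0$ is a viscosity supersolution (resp.\ subsolution) of
\begin{equation}\label{one}
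\min\{w-h,\,-Lw-\psi_i\}=0,\qquad w(T,\cdot)=0,
\end{equation}
if $\min\{w-h,-L\varphi-\psi_i\}\ge0$ (resp.\ $\le0$) at each point of $(0,T)\times\R^k$ where $w-\varphi$ has a local minimum (resp.\ maximum), for every $\varphi\in C^{1,2}$. A solution is a function with both properties. A vector $u\in\C_0$ is a viscosity solution (supersolution, subsolution) of \eqref{sys} if each $u_i$ is one for \eqref{one} with $h=M_iu$.
\end{defn}

\subsection{Assumptions}

\noindent\textbf{[H1]} The functions $b$ and $\sigma$ are continuous. They are Lipschitz and of linear growth in $x$, uniformly in $t$.

\medskip\noindent\textbf{[H2]} Each $\psi_i$ belongs to $\C$.

\medskip\noindent\textbf{[H3]} (i) Each $g_{ij}$ belongs to $\C$, and $g_{ii}=0$.

(ii) Every loop has positive cost: for distinct modes $i_1,\dots,i_r$ with $r\ge2$,
\[
g_{i_1i_2}+\dots+g_{i_{r-1}i_r}+g_{i_ri_1}>0\quad\text{on }[0,T]\times\R^k .
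\]

(iii) No cost is negative at the terminal time: $g_{ij}(T,\cdot)\ge0$.

\medskip\noindent\textbf{[H4]} There is a constant $K$ such that, along any strategy, at most $K$ of the switches made before $T$ have a negative cost.

\medskip
These are the assumptions of \cite{EF}, with (H3)(iii) and (H4) written in the form in which they are used there. Assumption (H1) is in force throughout. It gives $E\sup_s|X_s^{tx}|^q\le C_q(1+|x|^q)$ for all $q\ge2$, and therefore
\begin{equation}\label{mom}
(t,x)\mapsto E\sup_{t\le s\le T}|f(s,X^{tx}_s)|\quad\text{has polynomial growth for each }f\in\C .
\end{equation}

The role of (H4) in \cite{EF} is to give $E[-\Gamma_n(\alpha)]\le K\,E\max_{j,l}\sup_s|g_{jl}(s,X_s)|$; see inequality (3.5) there. By \eqref{mom}, it thus implies the following condition, which is all that we need.

\medskip\noindent\textbf{[H4$'$]} There are $C,\gamma$ such that $E[-\Gamma_n(\alpha)]\le C(1+|x|^\gamma)$ for all $n$, $(t,x)$, $i$ and $\alpha\in\D_{t,i}$.

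\medskip
Remark \ref{examples} shows that (H4$'$) is strictly weaker than (H4).

\section{The Verification Theorem and the approximating scheme}

In this section (H2) and (H3) are assumed.

\subsection{The problem with one obstacle}

For $h\in\C$ with $h(T,\cdot)\le0$, define
\[
S_ih(t,x)=\sup_{\tau\in\T_t}E\Big[\int_t^\tau\psi_i(s,X_s)\,ds+h(\tau,X_\tau)\one_{[\tau<T]}\Big].
\]
We quote the following from \cite[Proposition 2.3 and Section 8, in particular Theorems 8.5 and 8.6]{EK}, in the case of a driver that does not depend on the unknown.

\begin{thm}\label{scalar}
Let $h\in\C$ with $h(T,\cdot)\le0$, and let $w=S_ih$.
\begin{itemize}
\item[(a)] The function $w$ belongs to $\C$ and is the only viscosity solution of \eqref{one} in $\C$.
\item[(b)] For $\theta\in\T_t$ and $\tau\in\T_\theta$,
\[
w(\theta,X_\theta)\ge E\Big[\int_\theta^\tau\psi_i(s,X_s)\,ds+h(\tau,X_\tau)\one_{[\tau<T]}\,\Big|\,\F_\theta\Big],
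\]
with equality for $\tau=\inf\{s\ge\theta:w(s,X_s)=h(s,X_s)\}\wedge T$.
\end{itemize}
\end{thm}

For $u\in\C_0$ we have $M_iu(T,\cdot)\le0$ by (H3)(iii). So we can define
\[
\Phi:\C_0\to\C_0,\qquad(\Phi u)_i=S_i(M_iu).
\]
By Definition \ref{visc} and Theorem \ref{scalar}(a),
\begin{equation}\label{fix}
u\in\C_0\text{ is a viscosity solution of \eqref{sys}}\iff\Phi u=u .
\end{equation}

\subsection{The Verification Theorem}

The two results of this subsection are standard (compare \cite{DHP,EF}), and we include their proofs.

\begin{lem}\label{rep}
For $u\in\C_0$ and $n\ge0$,
\begin{equation}\label{repr}
(\Phi^nu)_i(t,x)=\max_{\alpha\in\D_{t,i}}E\big[G_n(\alpha)+u_{\xi_n}(\tau_n,X_{\tau_n})\big].
\end{equation}
\end{lem}

\begin{proof}
For $\alpha\in\D_{t,i}$ and $0\le l\le n$, put $Z_l=G_l(\alpha)+(\Phi^{n-l}u)_{\xi_l}(\tau_l,X_{\tau_l})$. For $l\ge1$, apply Theorem \ref{scalar}(b) on each event $[\xi_{l-1}=j]$, with $h=M_j\Phi^{n-l}u$, $\theta=\tau_{l-1}$ and $\tau=\tau_l$. Since $\Phi^{n-l}u$ vanishes at $T$, we get $Z_{l-1}\ge E[Z_l\mid\F_{\tau_{l-1}}]$. Equality holds if $\tau_l$ is the hitting time in (b) and $\xi_l$ is the least index attaining the maximum that defines $h(\tau_l,X_{\tau_l})$. Hence $Z_0\ge E[Z_n]$, with equality if these choices are made for $l=1,\dots,n$ and $\tau_l=T$ for $l>n$.
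\end{proof}

\begin{thm}[Verification Theorem]\label{verif}
Let $v\in\C_0$ satisfy $\Phi v=v$. Starting from $(\tau_0^*,\xi_0^*)=(t,i)$, let
\[
\tau_n^*=\inf\big\{s\ge\tau^*_{n-1}:\ v_{\xi^*_{n-1}}(s,X_s)=M_{\xi^*_{n-1}}v(s,X_s)\big\}\wedge T,
\]
and let $\xi_n^*$ be the least index attaining the maximum in $M_{\xi_{n-1}^*}v(\tau_n^*,X_{\tau_n^*})$. Then $\alpha^*=(\tau_n^*,\xi_n^*)$ a.s.\ switches only finitely often before $T$, and
\[
v_i(t,x)=J(\alpha^*)=\max_{\alpha\in\D_{t,i}}J(\alpha).
\]
\end{thm}

\begin{proof}
Suppose that $\tau_n^*<T$ for all $n$ along some continuous path of $X$, and let $\theta=\lim\tau_n^*$. The steps $j\to l$ that $(\xi_n^*)$ makes infinitely often contain a loop. By continuity, each of them satisfies $v_j=v_l-g_{jl}$ at $(\theta,X_\theta)$. The loop then has cost zero at this point, contrary to (H3)(ii). In particular $\alpha^*\in\D_{t,i}$.

Lemma \ref{rep} gives $v_i(t,x)\ge E[G_n(\alpha)]+E[v_{\xi_n}(\tau_n,X_{\tau_n})]$ for every $\alpha$, and its proof gives equality for $\alpha^*$. The last term tends to $0$ by \eqref{mom} and dominated convergence, because $\tau_n\to T$ and $v(T,\cdot)=0$.
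\end{proof}

\subsection{The estimate on the scheme}

We first express (H3)(ii) as a strict inequality for smooth functions.

\begin{lem}\label{pot}
For every compact $Q\subset[0,T]\times\R^k$ there are $c>0$ and $p_1,\dots,p_m\in C_c^\infty(\R^{1+k})$ such that $M_ip\le p_i-c$ on $Q$ for all $i$.
\end{lem}

\begin{proof}
Choose $c>0$ so that every loop costs at least $3mc$ on $Q$. Give the step $i\to j$, $j\ne i$, the length $g_{ij}-3c$. Then every loop has non-negative length on $Q$. Let $d_i(t,x)$ be the infimum of the lengths of all finite paths starting at $i$, including the path with no step. Erasing a loop does not increase the length, so $d_i$ is a minimum over the finitely many paths with no repeated mode. It is therefore continuous on $Q$. Prefixing a step to a path gives $d_i\le g_{ij}-3c+d_j$. Take $p_i\in C_c^\infty$ with $|p_i+d_i|\le c$ on $Q$. Then, on $Q$,
\[
p_j-g_{ij}\le c-d_j-g_{ij}\le-d_i-2c\le p_i-c.\qedhere
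\]
\end{proof}

Let $\Lambda(x)=C(1+|x|^\gamma)$, with $\gamma\ge1$ an integer, be a bound for all the $|\psi_i|$. Call $u\in\C_0$ \emph{$\Lambda$-bounded} if $|u_i|\le\Lambda$ and $|M_iu|\le\Lambda$ for all $i$. Any family with a common polynomial bound is $\Lambda$-bounded for some such $\Lambda$. Set
\[
H(t,x)=e^{\lambda(T-t)}(1+|x|^2)^\gamma .
\]
Since $b$ and $\sigma$ grow linearly, we can fix $\lambda>0$ such that $LH\le-H$. Note that $H\ge1$, that $\Lambda\le2CH$, and that $\Lambda/H\to0$ as $|x|\to\infty$, uniformly in $t$. By It\^o's formula and \eqref{mom},
\begin{equation}\label{H}
E[H(\tau,X_\tau)]\le H(t,x)\qquad(\tau\in\T_t).
\end{equation}

\begin{prop}\label{key}
For every $\eps>0$ there are $\kappa\in(0,1)$ and $C_\eps$, depending only on $\eps$, $\Lambda$ and the data, with the following property. If $(u^n)_{n\ge0}$ and $(w^n)_{n\ge0}$ are sequences of $\Lambda$-bounded elements of $\C_0$ with $u^{n+1}\le\Phi u^n$ and $w^{n+1}\ge\Phi w^n$, then
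\[
u_i^n-w_i^n\le\big(\eps+C_\eps(1-\kappa)^n\big)H\qquad\text{for all $i$ and $n$.}
\]
\end{prop}

\begin{proof}
Choose a compact $Q$ outside which $2\Lambda\le\eps H$, and take $p$ and $c$ from Lemma \ref{pot}. The functions $p_i$ and $Lp_i$ are bounded. So, for a large constant $a$, the functions $\phi_i=p_i+aH$ satisfy $\phi_i\ge\Lambda$ and $L\phi_i+\psi_i\le0$. It\^o's formula gives
\begin{equation}\label{phi}
E\Big[\int_t^\tau\psi_i(s,X_s)\,ds+\phi_i(\tau,X_\tau)\Big]\le\phi_i(t,x)\qquad(\tau\in\T_t).
\end{equation}
Also $M_i\phi\le\phi_i-c$ on $Q$, because $aH$ does not depend on $i$. Fix $\kappa\in(0,1)$ with $\kappa(\phi_i+\Lambda)\le c$ on $Q$ for all $i$, and put $\mu_n=(1-\kappa)^n$. We prove by induction that
\begin{equation}\label{ind}
u^n_i\le(1-\mu_n)w^n_i+\mu_n\phi_i+\eps H\qquad\text{for all }i .
\end{equation}
For $n=0$ this follows from $u_i^0\le\Lambda\le\phi_i$. Assume \eqref{ind} for some $n$. We claim that
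\begin{equation}\label{obs}
M_iu^n\le(1-\mu_{n+1})M_iw^n+\mu_{n+1}\phi_i+\eps H .
\end{equation}
Outside $Q$, the right side is at least $-\Lambda+\eps H\ge\Lambda$, so \eqref{obs} holds there. On $Q$ we have $M_i\phi\le\phi_i-c\le\phi_i-\kappa(\phi_i-M_iw^n)$. Hence \eqref{ind} and the convexity of the maximum give
\begin{align*}
M_iu^n&\le(1-\mu_n)M_iw^n+\mu_nM_i\phi+\eps H\\
&\le(1-\mu_n+\kappa\mu_n)M_iw^n+(1-\kappa)\mu_n\phi_i+\eps H ,
\end{align*}
which is \eqref{obs}.

Now insert \eqref{obs} in the definition of $S_i(M_iu^n)$, and split the integral of $\psi_i$ in the proportions $1-\mu_{n+1}$ and $\mu_{n+1}$. As $\phi_i$ and $H$ are positive, the factor $\one_{[\tau<T]}$ can be dropped from their terms. By \eqref{H} and \eqref{phi},
\[
u_i^{n+1}\le(\Phi u^n)_i\le(1-\mu_{n+1})(\Phi w^n)_i+\mu_{n+1}\phi_i+\eps H .
\]
Since $\Phi w^n\le w^{n+1}$, this completes the induction. Finally, \eqref{ind} gives $u_i^n-w_i^n\le\mu_n(\phi_i+\Lambda)+\eps H$, and $\phi_i+\Lambda$ is at most a constant times $H$.
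\end{proof}

\section{Existence of a solution for the system of variational inequalities}

\begin{thm}\label{exist}
Assume (H1)--(H3), and either (H4) or, more generally, (H4$'$). For every $u\in\C_0$, the sequence $\Phi^nu$ converges locally uniformly to a viscosity solution $v\in\C_0$ of \eqref{sys}. This solution is the value function, $v_i(t,x)=\max_{\alpha\in\D_{t,i}}J(\alpha)$, and the strategy of Theorem \ref{verif} is optimal.
\end{thm}

\begin{proof}
Put $v^n=\Phi^nu$. By \eqref{repr} and \eqref{mom}, these functions have a common polynomial bound: use (H4$'$) for the bound from above, and a strategy with $\tau_1=T$ for the bound from below. So they are $\Lambda$-bounded for some $\Lambda$. Proposition \ref{key}, applied to $(v^{n+l})_n$ and $(v^n)_n$ in both orders, gives
\[
|v_i^{n+l}-v_i^n|\le\big(\eps+C_\eps(1-\kappa)^n\big)H\qquad\text{for all }n,l\ge0 .
\]
As $\eps$ is arbitrary, $(v^n)$ is Cauchy for the norm $\|f\|=\max_i\sup|f_i|/H$. Its limit $v$ belongs to $\C_0$. By \eqref{H} we have $\|\Phi v^n-\Phi v\|\le\|v^n-v\|$, and therefore $\Phi v=v$. The conclusion follows from \eqref{fix} and Theorem \ref{verif}.
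\end{proof}

By Theorem \ref{scalar}(b), the continuous processes $Y^i_s=v_i(s,X^{tx}_s)$ satisfy
\[
Y^i_s=\operatorname*{ess\,sup}_{\tau\in\T_s}E\Big[\int_s^\tau\psi_i(r,X_r)\,dr+\max_{j\ne i}\big(Y_\tau^j-g_{ij}(\tau,X_\tau)\big)\one_{[\tau<T]}\,\Big|\,\F_s\Big],\qquad t\le s\le T .
\]
This is the system of Snell envelopes of \cite{EF}. The scheme used there is $\Phi^nu$ with $u_i(t,x)=E\int_t^T\psi_i(s,X_s)\,ds$.

\begin{rem}\label{examples}
Imposed on all strategies and starting points, (H4) actually forces $g_{ij}\ge0$, since one can go back and forth between $i$ and $j$ arbitrarily often at the initial time. Condition (H4$'$) does admit negative costs.

Indeed, assume (H2) and (H3). Suppose that $M_ip\le p_i$ everywhere, for some $p_i\in C^{1,2}$ having polynomial growth together with their derivatives. For $\gamma$ and $a$ large, $\phi_i=p_i+aH$ is positive and satisfies \eqref{phi} and $M_i\phi\le\phi_i$. By induction $\Phi^n0\le\phi$, and \eqref{repr} gives (H4$'$). This covers non-negative costs, with $p=0$. It also covers signed costs depending only on $t$: apply Lemma \ref{pot} to $[0,T]\times\{0\}$ and use the functions $p_i(t,0)$.
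\end{rem}

\section{Uniqueness of the solution of the system of variational inequalities}

Neither (H3)(iii) nor (H4) is assumed in this section.

\begin{lem}\label{terminal}
Assume (H2) and (H3)(i). If \eqref{sys} has a viscosity supersolution $w\in\C_0$, then (H3)(iii) holds.
\end{lem}

\begin{proof}
Let $z_0\in(0,T)\times\R^k$. Minimize $w_i(z)+N|z-z_0|^2$ over a fixed small closed ball centred at $z_0$. The minimizers tend to $z_0$ as $N\to\infty$. For large $N$ they are interior, so $w_i\ge M_iw$ at these points by Definition \ref{visc}. By continuity $w_i\ge M_iw$ on $[0,T]\times\R^k$. At $t=T$ this says $g_{ij}(T,\cdot)\ge0$.
\end{proof}

\begin{thm}\label{uniq}
Assume (H1), (H2) and (H3)(i)--(ii). Then \eqref{sys} has at most one viscosity solution that is continuous and of polynomial growth. Such a solution exists if and only if (H3)(iii) and (H4$'$) hold.
\end{thm}

\begin{proof}
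Let $u,w\in\C_0$ be solutions. By Lemma \ref{terminal}, (H3)(iii) holds, so Section 3 applies. By \eqref{fix}, $\Phi u=u$ and $\Phi w=w$. Apply Proposition \ref{key} to the constant sequences $u^n=u$ and $w^n=w$, and let $n\to\infty$ and then $\eps\to0$. This gives $u\le w$, and by symmetry $u=w$.

If a solution $u$ exists, then \eqref{repr} with $\Phi^nu=u$ gives, for all $n$ and $\alpha\in\D_{t,i}$,
\[
E[-\Gamma_n(\alpha)]\le u_i(t,x)+E\sup_{t\le s\le T}\max_j\big(T|\psi_j|+|u_j|\big)(s,X_s).
\]
By \eqref{mom}, this is (H4$'$). The converse is Theorem \ref{exist}.
\end{proof}

\begin{rem}
The same argument gives comparison for the system. The proof of \cite[Theorem 8.6]{EK} shows that a subsolution of \eqref{one} lies below any supersolution. So a subsolution $u\in\C_0$ and a supersolution $w\in\C_0$ of \eqref{sys} satisfy $u\le\Phi u$ and $w\ge\Phi w$, and Proposition \ref{key} yields $u\le w$.
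\end{rem}

\begin{rem}
Condition (H4$'$) does not follow from (H1)--(H3). Take $T=k=1$, $m=2$, $b=\sigma=\psi_i=0$ and
\[
g_{12}=\tfrac14+(1-t)\sin(te^x),\qquad g_{21}=\tfrac14-(1-t)\sin(te^x).
\]
Start at $(0,x)$. During $[0,\frac12]$, move to mode $2$ when the sine equals $-1$ and to mode $1$ when it equals $1$. Each switch earns at least $\frac14$, and the number of switches is of order $e^x$ as $x\to+\infty$. So (H4$'$) fails, and there is no continuous solution of polynomial growth. Yet every strategy meets only finitely many negative costs, since the costs are positive for $t>\frac34$. Thus the uniformity of $K$ in (H4) cannot be dropped.
\end{rem}

\end{document}
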